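# One slot earlier: a short proof for MIS on the fly

Claude

*Autonomous unpublished manuscript*

**Abstract**

Afek, Alon and Bar-Joseph showed that nodes which can only beep can select a maximal independent set (MIS) in $O(\log^2 n)$ rounds. Their model has synchronous rounds, collision detection, asynchronous wake-up in which a beep wakes a sleeping node, and a known polynomial bound on the number $n$ of nodes. We give a short proof of this theorem. We add one rule to their sweep of doubling probabilities: a node that has heard a beep stays silent until the sweep ends. A one-paragraph injection then shows that each sweep removes every node with probability at least $1/4$. For any known bound $N\ge n$ this gives $O(\log n\log N)$ rounds and, apart from one wake-up beep per node, an expected number of beeps linear in the expected size of the MIS. Without collision detection the same round bound holds, with polynomially small error probability. We also reduce their $\Omega(\log^2 n)$ lower bound, for error-free algorithms restricted to a common coin bias, to a telescoping sum.

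## 1 Introduction

In a developing fly, some cells become sensory precursors and inhibit the cells they touch. In the end no two precursors touch, and every other cell touches a precursor. The cells have selected a *maximal independent set* (MIS), using signals that carry no content. Afek et al. [2] turned this observation into a distributed algorithm.

Afek, Alon and Bar-Joseph [1] then proved that in the resulting *fly model* an MIS can be selected in $O(\log^2 n)$ rounds even when nodes wake up at different times. They give two algorithms. The first sends a number of beeps linear in the size of the MIS, and its analysis relies on the termination and collision lemmas of [2]. The second takes $O(\log n\log N)$ rounds given only a loose bound $N\geq n$, but it sends more beeps. Its analysis counts the edges at the "good" vertices of [4].

Here we obtain both guarantees from one algorithm and one lemma. Each node draws a time slot, and beeps in that slot unless it has already heard a neighbor. Look at the first beep in the neighborhood of a node $v$. Had its sender drawn the preceding slot, it would have beeped alone, joined the MIS and removed $v$. The preceding slot is at least half as likely, and the change can be undone because the sender is now the unique first beeper near $v$. So $v$ is removed with constant probability, whatever the graph looks like.

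Section 4 makes this precise and proves the main theorem. Section 5 dispenses with collision detection, at the price of a small error probability. Section 6 weakens the assumption that $N$ is known, and Section 7 proves the lower bound for restricted algorithms. No proof uses an outside result.

## 2 Related work

The shortest route to $O(\log^2 n)$ beeping rounds that we know of simulates Luby's algorithm [10] by comparing random priorities bit by bit. It is described by Cornejo, Haeupler and Kuhn [6] and by Banasik et al. [5]. One bounds the probability of ties and then shows that a constant fraction of the *edges* disappears in each phase. The neatest proof of this is the double counting of Métivier et al. [11], which Irani and Luby [8] also use in a model with several frequencies. Our proof of the main theorem has no such step, since it bounds the survival probability of each node directly. It also gives the message bound, which the simulation does not: there a winner beeps for every 1 in its priority.

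Scott, Jeavons and Xu [13] achieve the better bound of $O(\log n)$ rounds with collision detection, by adapting each node's probability to what it hears. Their analysis is considerably longer. It separates light from heavy neighbors, distinguishes four kinds of steps and uses Chernoff bounds. They also prove an $\Omega(\log^2 n)$ lower bound for preset common probabilities, using cliques.

The algorithm closest to ours is in [6, Section 4] and [3, Section 5]. It doubles its probabilities and makes a node withdraw when it hears a beep, so the silence rule is not new. It is designed for a harsher wake-up model, holds each probability for $\Theta(\log N)$ rounds, and takes $O(\log^2N\log n)$ rounds. Its analysis tracks sums of beeping probabilities over neighborhoods. Geometrically increasing slot probabilities are also used for contention resolution in the Sift protocol [9].

Our injection is modeled on Ta-Shma's proof of the Isolation Lemma [14], which lowers the weights of a minimizer by one to make it unique. It is also akin to the exponential shifts of Miller, Peng and Xu [12]. What we add is the observation that this argument applies to a whole sweep on an arbitrary graph, and that it yields both the time and the message bound.

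## 3 Model

We use the fly model of [1], a variant of the beeping model of [7]. The network is an arbitrary graph with $n\ge2$ anonymous nodes, each with private coins. Logarithms are to base 2.

1. **Rounds.** Time proceeds in synchronous rounds. In each round a node beeps or is silent.
2. **Hearing.** A silent node learns whether at least one neighbor beeped, and nothing more.
3. **Collision detection.** A beeping node learns this as well. Section 5 drops this assumption.
4. **Wake-up.** Nodes wake up in arbitrary rounds, and a sleeping node is also woken by a neighbor's beep. Some node in each component eventually wakes up.
5. **Knowledge.** The nodes know a number $N\ge n$ and nothing else about the graph.

A node *exits* only when it or a neighbor has joined the output set $M$. Until then it is *active*. The *round complexity* is the maximum, over nodes $v$, of the time from the waking of $v$ until $v$ and its neighbors have exited. "With high probability" means with probability at least $1-n^{-c}$ for any fixed $c$, on which the hidden constants may depend.

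The *message complexity* is the expected total number of beeps. Here, as in [1], every node also sends one wake-up beep, which this count omits.

## 4 An MIS algorithm with asynchronous wake-up

We first describe the algorithm for nodes that start together, with one round per *slot*. Lemma 2 removes this assumption. Let $L=\lceil\log N\rceil+1$, so that $2^{-L}\le 1/(2N)$.

---

Each active node $v$ repeats the following **phase**.

1. **Sweep** (slots $i=0,\dots,L$). In slot $i$, flip a coin that shows heads with probability $2^{i-L}$. Let $t_v$ be the first slot with heads. Beep in slot $t_v$, *unless a beep was heard in an earlier slot of this sweep*. A node that beeps is a **candidate**.
2. **Test** (one slot). Candidates beep. A candidate that hears nothing is a **winner**.
3. **Announcement** (one slot). Winners beep, join $M$ and exit. Nodes that hear this beep exit.

---

Figure 1: Algorithm 1, MIS with collision detection.

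**Theorem 1.** *In the fly model with a known bound $N\ge n$, Algorithm 1 never puts two neighbors in $M$, and with probability 1 it terminates with $M$ an MIS. Its round complexity is $O(\log n\log N)$, in expectation and with high probability. This is $O(\log^2n)$ when $N$ is polynomial in $n$. Apart from wake-up beeps, the expected number of beeps is at most $9\,\mathbb E|M|$.*

Safety is immediate. A winner is a candidate with no candidate neighbor, so winners are not adjacent, and their neighbors exit at once. Every node that exits is in $M$ or adjacent to it.

For progress, condition on the set of active nodes at the start of a phase, and ignore all other nodes. The sweep is determined by the independent variables $t_v$. Since the coin's bias doubles from slot to slot,

$$\Pr[t_v=0]=2^{-L},\qquad \Pr[t_v=i]\le 2\Pr[t_v=i-1]\quad(1\le i\le L).\tag{1}$$

Indeed, the ratio of the last two probabilities is $2(1-2^{i-1-L})$.

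**Lemma 1.** *For every set $S$ of active nodes,*

$$\Pr[S\text{ contains a candidate}]\le 2\Pr[S\text{ contains a winner}]+|S|\,2^{-L}.$$

**Proof.** The last term bounds the probability that some node of $S$ draws slot 0. Consider any other outcome $t=(t_v)$ in which $S$ contains a candidate. Let $i\ge1$ be the first slot in which a node of $S$ beeps, and choose a node $u\in S$ that beeps in it. No neighbor of $u$ beeps before slot $i$, since otherwise $u$ would be silent.

Let $t'$ be $t$ with $t_u$ lowered from $i$ to $i-1$. Up to and including slot $i-1$, the only change in the sweep is that $u$ now beeps in slot $i-1$. So under $t'$, node $u$ beeps strictly before all its neighbors and all other nodes of $S$. It silences its neighbors and is therefore a winner. Moreover, $t'$ identifies $u$ as the unique first beeper in $S$, so $t\mapsto t'$ is injective. By (1), $\Pr[t]\le2\Pr[t']$. Summing over $t$ proves the lemma. ∎

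Let $S$ consist of an active node $v$ and its active neighbors. This set always contains a candidate, because $v$ beeps unless a neighbor has beeped earlier. Also $|S|2^{-L}\le1/2$. By Lemma 1, $S$ contains a winner with probability at least $1/4$. Thus, whatever happened in earlier phases,

$$\text{each active node exits in the current phase with probability at least }1/4.\tag{2}$$

Some node is therefore active after $k$ phases with probability at most $n(3/4)^k$. So there are $O(\log n)$ phases, with high probability and in expectation, and each has $L+3=O(\log N)$ slots.

Asynchronous wake-up is handled by the three-round device of [1].

**Lemma 2.** *An algorithm for a common start can be run under asynchronous wake-up with one extra beep per node, three rounds per slot and $O(1)$ further rounds.*

**Proof.** In the round after it wakes, node $v$ sends a wake-up beep. Call this round $a_v$. The beep wakes all sleeping neighbors, so $|a_u-a_v|\le1$ whenever $u$ and $v$ are adjacent. For $s=1,2,\dots$, node $v$ takes its $s$th slot to be the three rounds centered at $a_v+3s$. It beeps only in the middle round, and it counts a beep heard in any of the three.

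A neighbor's beep for slot $s$ then falls in slot $s$ of $v$, and a neighbor's wake-up beep falls in no slot of $v$. Slot by slot, the execution is the one with a common start and the same coins. ∎

### 4.1 Message complexity

Suppose a phase starts with $a$ active nodes, and let $C$ and $W$ be its numbers of candidates and winners. Applying Lemma 1 to single nodes and summing gives

$$\mathbb E C\le 2\,\mathbb E W+\frac a{2N}.$$

By (2), at least $a/4$ nodes exit in expectation, and each winner accounts for at most $N$ of them. Hence $a/(4N)\le\mathbb EW$, and so $\mathbb EC\le4\,\mathbb EW$. The phase contains $2C+W$ beeps, which is at most $9\,\mathbb EW$ in expectation. Summing over phases gives $9\,\mathbb E|M|$ and completes the proof of Theorem 1. ∎

## 5 Beeping without collision detection

Only the test slot requires a node to listen while beeping. As in [1], we replace it by a random pattern of beeping and listening. This is needed once per sweep rather than once per slot, so we avoid the extra logarithmic factor in the $O(\log^3n)$ bound of [1]. For a common start, $O(\log^2 n)$ rounds were already obtained in [6, 5].

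**Theorem 2.** *Without collision detection, given $N\ge n$ and a fixed integer $c\geq1$, there is an algorithm that outputs an MIS with probability at least $1-N^{-c}$. Its round complexity is $O(\log n\log N)$, in expectation and with high probability.*

**Proof.** Replace the test by $K=(c+2)L$ slots. In each of them, every candidate flips a fair coin to decide whether to beep or listen. A candidate that hears nothing while listening *passes*. The candidates that pass announce, join $M$ and exit.

A candidate with no candidate neighbor always passes, so (2) and the time bound still hold. Lemma 2 also applies, since what a node hears is now used only in slots where it is silent.

The output can be wrong only if two adjacent candidates pass in the same phase. This requires all their $K$ coins to agree. By (2), a given edge has both ends active for at most 4 phases in expectation. So the error probability is at most $\binom n2\cdot4\cdot2^{-K}\le N^{-c}$. ∎

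## 6 Knowing less about the number of nodes

The proof of Theorem 1 uses $N$ only to bound the size of a node's neighborhood, including the node itself. The theorem therefore holds for any $N$ that exceeds the maximum degree.

With collision detection the nodes can also do without any bound, if we give up the message guarantee. Run phase $k$ with $L=k$. Lemma 1 holds for every $L$, so (2) holds in all phases $k\ge\log n+1$. With high probability all nodes exit within $O(\log n)$ phases, each of $O(\log n)$ slots. This recovers the $O(\log^2n)$ bound of [3, Section 6].

## 7 A lower bound on the number of rounds

The lower bound of [1] concerns algorithms in which each *exchange* consists of a coin flip with a common bias, followed by deterministic rounds. It extends to a constant number of biases. That paper does not spell out what the deterministic rounds may depend on, so we do this here.

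Call an algorithm *$b$-restricted* if all nodes start together, have collision detection, may know $n$, and obey these rules.

- Before exchange $t$, a set $P_t$ of at most $b$ biases is made public. It comes from a fixed schedule or from an adversary who sees the past.
- Each active node chooses a bias in $P_t$, based only on what it has heard and on public information, and flips one coin. It has no other randomness.
- Until a node joins $M$, its beeps depend only on that same information and on its current coin. The decision to join may also depend on its earlier coins.
- Two neighbors never both join $M$, whatever the adversary does.

Beeps may not depend on earlier coins, because stored coins would let a node simulate biases of its own.

**Theorem 3.** *For every fixed $b$ and large $n$, there is an $n$-node graph on which every $b$-restricted algorithm needs $\Omega(\log^2n)$ exchanges with probability $1-o(1)$.*

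We use the construction and the symmetry argument of [1], and replace its estimates by Lemma 4. Let $J=\lfloor(\log n)/4\rfloor$. For each $j=0,\dots,J-1$, take $\lfloor\sqrt n\rfloor$ disjoint copies of $K_{2^j,2^j}$, said to be of *type $j$*. These use at most $2n^{3/4}$ nodes. Add isolated nodes to reach $n$.

An exchange is a *tie* in a copy if its two sides show the same set of coin faces. That is, both show only heads, both show only tails, or both show heads and tails.

**Lemma 3.** *As long as all exchanges in a copy are ties, its nodes use the same bias and none of them joins $M$.*

**Proof.** Until the first node joins, induction on rounds shows that all nodes of the copy hear the same thing, and that what they hear is determined by the sets of faces. Indeed, nodes with the same face act alike, so in each round either both sides beep or neither does. In particular they all choose the same bias.

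Suppose $v$ is a first node to join. Keep the sets $P_t$, and replace the coins of the opposite side by a duplicate of the coins of $v$'s side. This execution has positive probability and the same sets of faces. So $v$ joins again, and so does its duplicate, which is a neighbor. This is a contradiction. ∎

Let $f_j(p)$ be the probability of a tie in a copy of type $j$ whose coins have bias $p$.

**Lemma 4.** *For every $p\in[0,1]$, we have $\prod_{j<J}f_j(p)\ge1/27$.*

**Proof.** A given side shows only tails with probability $q_j=(1-p)^{2^j}$, and only heads with probability $r_j=p^{2^j}$. If there is no tie, then exactly one side shows only tails or exactly one side shows only heads. Since $q_{j+1}=q_j^2$ and $r_{j+1}=r_j^2$,

$$s_j:=1-f_j(p)\le 2(q_j-q_{j+1})+2(r_j-r_{j+1}).$$

The sum telescopes, giving $\sum_j s_j\le2(q_0+r_0)=2$.

Two independent, identically distributed variables with three possible values agree with probability at least $1/3$, so $s_j\le2/3$. On $[0,2/3]$ convexity gives $1-s\ge3^{-3s/2}$. Hence $\prod_j(1-s_j)\ge3^{-3}$. ∎

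**Proof of Theorem 3.** Let $T=\lfloor J^2/(5b)\rfloor$ and $w_j=\prod_{t\le T}\prod_{p\in P_t}f_j(p)$. By Lemma 4, $\prod_{j<J}w_j\ge27^{-bT}\ge2^{-J^2}$. So some type $j$ has $w_j\ge2^{-J}\ge n^{-1/4}$.

For a fixed schedule, each copy of this type independently ties in all $T$ exchanges with probability at least $n^{-1/4}$. There are $\lfloor\sqrt n\rfloor$ copies, so with probability $1-o(1)$ one of them does. By Lemma 3 it contains no node of $M$, and $M$ is not maximal.

Against an adversary the type $j$ is not known in advance, so we generate the coins as follows. Give each copy an independent hidden number $U$, uniform in $[0,1]$. While the copy has had only ties, declare exchange $t$ a tie exactly when $U$ is at most the product of the copy's tie probabilities in exchanges $1,\dots,t$. Then sample its coins conditionally on this declaration. This produces the correct distribution, because given the past, $U$ is uniform below the previous product.

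With probability at least $1-J(1-n^{-1/4})^{\lfloor\sqrt n\rfloor}=1-o(1)$, every type has a copy with $U\le n^{-1/4}$. For the type with $w_j\ge n^{-1/4}$, that copy ties in all $T$ exchanges, and we conclude as before. ∎

The bound is tight already for $b=1$. In Algorithm 1, adjacent candidates beep in the same slot, and the neighbors of a winner are silent for the rest of the sweep. So nothing changes if a node that beeps and hears nothing joins and announces immediately. In this form the algorithm is 1-restricted, with nodes that have heard a beep ignoring their coins.

**Comment.** One may insist, as [1] does, that every active node beep whenever its coin shows heads. Dropping the silence rule from the form just described gives Algorithm 2 of [1], run with the bound $2^L$. Lemma 1 shortens its analysis too, when combined with the counting of [11].

Let $E$ and $d_v$ denote the edges and degrees among active nodes at the start of a phase. For an edge $uv$, write $u\to v$ if $t_u$ is the unique minimum over the union of the neighborhoods of $u$ and $v$. In that case $u$ joins and $v$ exits. This union has at most $d_u+d_v$ nodes. By (2) applied to a clique, its minimum is unique with probability at least $1/4$. By symmetry, $\Pr[u\to v]\ge1/(4(d_u+d_v))$.

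For fixed $v$ the events $u\to v$ are disjoint, and an edge has two ends. So the expected number of edges removed is at least

$$\frac12\sum_{uv\in E}\bigl(d_v\Pr[u\to v]+d_u\Pr[v\to u]\bigr)\ge\frac{|E|}8.$$

Thus with high probability $O(\log n)$ phases remove all edges, and one more removes the isolated nodes. The lower bound is therefore tight under this stricter rule as well.

## 8 Conclusions and future work

If hearing a beep silences a node for the rest of the sweep, then the round and message bounds of the fly model both follow from moving one beep one slot earlier. The argument uses only that a slot is at most twice as likely as the one before it, and that the first slot is unlikely. It would be interesting to find an equally short proof of the $O(\log n)$ bound of [13], where the probabilities are not reset between sweeps.
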